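# On the smallest connected components that allow finite-time and fixed-time consensus in undirected dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how disconnected a dynamic network can be while a continuous protocol still reaches exact consensus. The network switches, with a positive dwell time, among finitely many undirected graphs on $n$ agents. If the nonlinear function is applied on each edge, some component must be as large as the largest prime factor of $n$. We show that this obstruction disappears when the function is applied once per node. For every power law with exponent in $(0,1)$ and every $n\ge4$, we design a periodic sequence of $O(\log n)$ graphs that gives global finite-time consensus. All of them are matchings, except for at most one suitably weighted triangle. Two triangles give fixed-time consensus for a piecewise power law. Components of three agents are necessary unless $n$ is a power of two. For rational exponents, components of bounded size suffice for the power law with unit weights, and for the usual sum of two powers with suitable weights. In contrast, a network confined to a ring needs a component with at least $n/2$ agents.

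**Keywords:** finite-time consensus, fixed-time consensus, dynamic networks, joint connectivity, gossip algorithms

## 1. Introduction

In the consensus problem, agents must agree on a common value by communicating with their neighbors. Continuous-time linear protocols do so only asymptotically. Fractional powers give agreement in finite time, and adding superlinear growth gives agreement in fixed time, that is, within a bound independent of the initial state. The nonlinear function can be applied to each relative state (an *edge-based* protocol) or once to their sum (a *node-based* protocol).

For dynamic networks, the standard guarantees for these protocols rely on connected graphs. Wang and Xiao (2010) prove finite-time convergence of an edge-based protocol when the graph is connected for a long enough total time. Aldana-López et al. (2019, 2020) treat both types under switching among connected graphs.

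Gómez-Gutiérrez et al. (2020) analyze node-based protocols, and present finite-time and fixed-time convergence over disconnected topologies as an advantage of this class. However, their theorem for jointly connected networks asserts only asymptotic convergence. Their finite-time corollary requires a connected graph to be active in every time window. This leaves open how far the requirement can be weakened, and whether node-based protocols really tolerate more disconnection than edge-based ones.

In discrete time, exact consensus by averaging is governed by the arithmetic of $n$. Symmetric pairwise averaging can terminate exactly when $n$ is a power of two (Shi et al., 2016). Averaging over groups of $m$ agents can terminate exactly when $m$ divides $n$ and has the same prime factors (Liu et al., 2019). Every $n$ can be handled by one-way updates (Shi et al., 2016), or by partial averaging with prescribed coefficients (Hendrickx et al., 2015; Takezawa et al., 2023). Neither device is available here. The links are undirected, and close to consensus a finite-time protocol equalizes each component completely before the next switch.

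### 1.1. Paper contribution

We establish a separation between the two types of protocols. When $n$ is prime, an edge-based protocol needs the whole network to be connected at some time (Proposition 6). The node-based power law needs only pairs, together with one meeting of three agents per period (Theorem 14). This component size is optimal (Corollary 15).

The reason is that a node-based protocol does not conserve the sum of the states. One controlled change of the sum removes the arithmetic obstruction.

The sequences of graphs are designed, and may use any pair of agents as a link. They do not depend on the initial state, the gains or the switching instants. Theorem 14 uses one tuned weight per triangle. Theorem 17 removes the tuning for rational exponents and large $n$, with components of bounded size. Theorem 18 treats the sum of two rational powers. Theorem 7 shows that bounded components are impossible if all links lie on one ring.

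Section 2 fixes the notation. Section 3 proves the lower bounds and gives the constructions. Section 4 works out the exponents $1/2$ and $3/2$, and Section 5 lists open questions.

## 2. Preliminaries

### 2.1. Graph theory

All graphs are undirected, with vertex set $\{1,\dots,n\}$ and weights $a_{ij}=a_{ji}>0$ on the edges. We put $a_{ij}=0$ for non-edges and write $\mathcal Q$ for the Laplacian. The largest prime factor of $n$ is $P(n)$, with $P(1)=1$.

**Definition 1.** A *dynamic network* switches among finitely many graphs, each activation lasting at least some $\tau_0>0$. A *schedule* is a finite list of graphs, and its *length* is the number of entries. A network *executes* a schedule if it activates these graphs cyclically, with arbitrary durations in some interval $[\tau_0,\tau_1]\subset(0,\infty)$. One pass through the list is a *period*. The *width* of a graph, schedule or network is the largest number of agents in a connected component of any of its graphs.

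Thus the graphs of width at most two are the matchings.

### 2.2. Finite-time and fixed-time consensus

Let $\lfloor s\rceil^\alpha=|s|^\alpha\operatorname{sign}s$. For $0<p<1<q$ and $k_1,k_2>0$, consider
$$
f_1(s)=k_1\lfloor s\rceil^p,\qquad
f_2(s)=\max\{k_1|s|^p,k_2|s|^q\}\operatorname{sign}s,\qquad
f_3(s)=k_1\lfloor s\rceil^p+k_2\lfloor s\rceil^q .
$$
All three belong to the class of Gómez-Gutiérrez et al. (2020). The edge-based and node-based protocols are, respectively,
$$
\dot x_i=\sum_j a_{ij}f(x_j-x_i), \tag{1}
$$
$$
\dot x_i=f(e_i),\qquad e_i=\sum_j a_{ij}(x_j-x_i). \tag{2}
$$
Unless stated otherwise, the protocol is (2) and $f\in\{f_1,f_2,f_3\}$.

Let $V(x)=\max_i x_i-\min_i x_i$. Under both protocols, the maximum on each component is nonincreasing and the minimum is nondecreasing. Hence $V$ is nonincreasing and every consensus state is stable. A network achieves *finite-time consensus* if every solution reaches $V=0$ in finite time. It achieves *fixed-time consensus* if this time is bounded over all initial states.

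### 2.3. On exact consensus by repeated averaging

Pairwise averaging cannot equalize all states when $n$ is not a power of two, but it can equalize particular ones. The following result is used only for the small values of $n$ in Theorem 14.

**Theorem 2** (Coviello Gonzalez & Chrobak, 2018, Theorem 1(a))**.** *Let $n\ge4$, and let $z\in\mathbb Z^n$ have an integer average $\bar z$. A finite sequence of pairwise averagings takes $z$ to $\bar z\mathbf 1$ if and only if the following holds for every odd $b\ge1$: if all $z_i$ are congruent modulo $b$, then $\bar z$ is congruent to them.*

Table 1 compares the bounds of this paper.

| Protocol | Exponents | Weights | Width | Convergence | Result |
|---|---|---|---|---|---|
| (1) | any | any | at least $P(n)$ | finite-time | Proposition 6 |
| (1) or (2), on a ring | any | any | at least $n/2$ | finite-time | Theorem 7 |
| (2), $f_1$ | any | one tuned | 3 suffices | finite-time | Theorem 14 |
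| (2), $f_2$ | any | two tuned | 3 suffices | fixed-time | Theorem 14 |
| (2), $f_1$ | rational | unit | $O(1)$ suffices | finite-time | Theorem 17 |
| (2), $f_3$ | rational | two tuned | $O(1)$ suffices | fixed-time | Theorem 18 |

*Table 1. Necessary and sufficient widths. Throughout the paper, the constants in $O(\cdot)$ do not depend on $n$.*

## 3. Main result

### 3.1. Consensus over static networks

We first describe what one graph does to the state.

**Lemma 3.** *Fix a graph $\mathcal X$. Let $f$ and $\tilde f$ be among $f_1,f_2,f_3,k_2\lfloor\cdot\rceil^q$, with flows $\varphi_t$ and $\tilde\varphi_t$.*

1. *Solutions are unique in forward time, and $\|\varphi_t(x)-\tilde\varphi_t(y)\|_\infty\le\|x-y\|_\infty+t\sup|f-\tilde f|$.*
2. *The limit $M_{\mathcal X}(x)=\lim_{t\to\infty}\varphi_t(x)$ exists and is constant on each component. The map $M_{\mathcal X}$ is nonexpansive in $\|\cdot\|_\infty$.*
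3. *If $f\in\{f_1,f_2,f_3\}$ and $\tau>0$, then $\varphi_\tau(x)=M_{\mathcal X}(x)$ whenever $V(x)$ is small enough.*
4. *If $f\ne f_1$ and $\tau>0$, then $\|\varphi_t(x)-M_{\mathcal X}(x)\|_\infty$ is bounded over all $x$ and $t\ge\tau$. If $f\in\{f_2,f_3\}$, then $\varphi_T=M_{\mathcal X}$ for some $T$.*

*Proof.* Consider solutions $x(t)$ for $f$ and $y(t)$ for $\tilde f$. At an index maximizing $x_i-y_i$ we have $e_i(x)\le e_i(y)$. Since $f$ is increasing, the upper Dini derivative of $\max_i(x_i-y_i)$ is at most $\sup|f-\tilde f|$. Exchanging the two solutions completes item 1.

The remaining items are trivial if there are no edges. Otherwise, let $E=\frac12x^T\mathcal Qx$. Then $\dot E=-\sum_i e_if(e_i)$ and $\|e\|_2^2\ge2\lambda_+E$, where $\lambda_+$ is the smallest positive eigenvalue of $\mathcal Q$. Therefore, whenever $sf(s)\ge k|s|^{1+\alpha}$ with $k>0$, there is $c>0$ with
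$$
\dot E\le-cE^{(1+\alpha)/2}. \tag{3}
$$
The states of a component span an interval of length $O(\sqrt E)$, and these intervals are nested in time. This gives the limit, which is nonexpansive by item 1.

With $\alpha=p$, inequality (3) makes $E$ vanish by time $O(E(0)^{(1-p)/2})$, which gives item 3. With $\alpha=q$, it bounds $E(\tau)$ independently of $E(0)$. Together these estimates give item 4. ∎

The map $M_{\mathcal X}$ commutes with adding a multiple of $\mathbf 1$. For a pure power $f=k\lfloor\cdot\rceil^\alpha$, oddness and a rescaling of time show that it is independent of $k$ and that
$$
M_{\mathcal X}(\mu\mathbf 1+dx)=\mu\mathbf 1+dM_{\mathcal X}(x)\qquad(\mu,d\in\mathbb R). \tag{4}
$$

The next estimate also holds under switching. It adapts the sorted-state argument of Hendrickx and Tsitsiklis (2013).

**Lemma 4.** *Let $y_1\le\dots\le y_n$ be the sorted states of a solution on any dynamic network. There is $C=C(n,f)$ such that, for all $T$,*
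$$
\int_0^T\|\dot x\|_1\,dt\le C\max_k\,\bigl(y_k(T)-y_k(0)\bigr)\le CV(x(0)).
$$
*In particular, the limit of a nonconstant state on a connected graph lies strictly between its minimum and its maximum.*

*Proof.* For almost every $t$ we have $\dot y_k=f(e_{\pi(k)})$, where $\pi$ sorts $x(t)$. By symmetry of the weights, $\sum_{i\le k}e_{\pi(i)}\ge0$. Hence $\dot y_1\ge0$. For $k>1$, the positive and negative parts satisfy $e_{\pi(k)}^-\le n\max_{i<k}e_{\pi(i)}^+$.

Since $D=\sup_{s>0}f(ns)/f(s)$ is finite, it follows that $\dot y_k^-\le D\sum_{i<k}\dot y_i^+$. Thus
$$
\int_0^T\dot y_k^+\,dt\le y_k(T)-y_k(0)+D\sum_{i<k}\int_0^T\dot y_i^+\,dt .
$$
Induction on $k$ bounds the integrals of the positive parts, and then those of the negative parts.

If the consensus limit equals the initial minimum, then $\max_k(y_k(T)-y_k(0))\to0$. The solution therefore never moves, so the initial state is constant. The maximum is treated by replacing $x$ with $-x$. ∎

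**Lemma 5.** *Let $f$ be as in Lemma 3. Consider a star with $r$ leaves and edge weights $w$, whose leaves start at $0$ and whose center starts at $v$. The total change in the sum of the states is*
$$
\int_0^v\frac{rf(wu)-f(rwu)}{f(wu)+f(rwu)}\,du. \tag{5}
$$
*For $f=k\lfloor\cdot\rceil^\alpha$, the consensus value is $v/(1+r^\alpha)$. Adding edges between leaves changes nothing.*

*Proof.* By uniqueness the leaves remain equal, so edges between them carry no error. The difference $u$ between the center and a leaf satisfies $\dot u=-f(wu)-f(rwu)$. The sum of the states has derivative $rf(wu)-f(rwu)$. Changing variables gives (5). For a pure power, the final sum is $v+v(r-r^\alpha)/(1+r^\alpha)=(r+1)v/(1+r^\alpha)$. ∎

The case $r=1$ shows that a pair always converges to its average. For $r=2$ and a pure power, a unit-weight triangle acts by
$$
(0,0,v)\longmapsto(\vartheta v,\vartheta v,\vartheta v),\qquad \vartheta=\frac1{1+2^\alpha}. \tag{6}
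$$

### 3.2. Lower bounds for dynamic networks

Under (1), each component conserves its average. The squared distance $W$ to the vector of component averages satisfies $\dot W\le-cW^{(1+p)/2}$, as in Wang and Xiao (2010). Hence item 3 of Lemma 3 also holds for (1), with averaging as the limit map. The divisibility obstruction for gossip algorithms (Shi et al., 2016; Liu et al., 2019) then transfers directly.

**Proposition 6.** *Suppose that a dynamic network achieves finite-time consensus.*

1. *Under (1), every prime factor of $n$ divides the size of some component. In particular, the width is at least $P(n)$.*
2. *Under (2), the width is at least three unless $n$ is a power of two.*

*Proof.* Start from $(\varepsilon,0,\dots,0)$, with $\varepsilon>0$ so small that every activation reaches its limit. Under (1), each activation averages the components. Suppose that a prime $\ell\mid n$ divides no component size. After every activation, each $x_i/\varepsilon$ is then a rational number with denominator prime to $\ell$. Consensus would require $x_i/\varepsilon=1/n$, which is impossible.

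Under (2), matchings also act by averaging, so the same argument applies with any odd prime $\ell\mid n$. ∎

The second bound concerns the links that the network may use.

**Theorem 7.** *Suppose that all graphs of a dynamic network are subgraphs of one ring on $n$ agents, with arbitrary weights. If (1) or (2) achieves finite-time consensus, then the width $K$ is at least $n/2$.*

*Proof.* Assume $K<n$. Use the initial state of the preceding proof, and process the components of each activation one at a time. A nontrivial step takes an arc $I$ with $|I|\le K$ and nonconstant values. It replaces them by one value strictly between their extremes. For (2), this strictness follows from Lemma 4.

Let $c$ be the final value, and let $A_+$ and $A_-$ be the sets of agents above and below $c$. Call the other agents *neutral*. Before consensus both sets are nonempty. Indeed, if exactly one were nonempty, strictness would keep it nonempty forever. In particular, $0<c<\varepsilon$.

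We claim that, before consensus, $A_+$ and $A_-$ are arcs and every arc of neutral agents has at most $K$ elements. This holds initially. Consider a nontrivial step that does not produce consensus.

If the new value exceeds $c$, then $I$ meets $A_+$. The new sets $A_+\cup I$ and $A_-\setminus I$ are therefore arcs, and no neutral agent is created. A new value below $c$ is treated symmetrically.

If the new value equals $c$, then $I$ meets both sets, and $A_+\setminus I$ and $A_-\setminus I$ are nonempty arcs. Each of $A_+$ and $A_-$ meets both $I$ and its complement, so each contains one of the two agents just outside $I$. Thus $I$ becomes a maximal neutral arc. Any other neutral arc was neutral before the step. This proves the claim.

At the step that produces consensus, the complement of $I$ is already a neutral arc. Hence $n-|I|\le K$, and $n\le2K$. ∎

For instance, the ten-agent ring with one active edge at a time, simulated by Gómez-Gutiérrez et al. (2020), does not achieve finite-time consensus.

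### 3.3. Construction of exact schedules

**Definition 8.** For a schedule $S=(\mathcal X_1,\dots,\mathcal X_m)$, let $M_S=M_{\mathcal X_m}\circ\dots\circ M_{\mathcal X_1}$. The schedule is *exact* if $V(M_S(x))=0$ for all $x$.

Far from consensus, an activation may end before reaching its limit. The next lemma shows that it is nevertheless enough to study $M_S$.

**Lemma 9.** *Suppose that $V(M_S(x))=0$ whenever $V(x)$ is small enough. Then every network executing $S$ achieves finite-time consensus. If, in addition, $f\in\{f_2,f_3\}$ and $\sup_xV(M_S(x))<\infty$, then it achieves fixed-time consensus.*

*Proof.* By item 3 of Lemma 3, there is $\varepsilon>0$ such that a period starting with $V\le\varepsilon$ ends in consensus. The union of the graphs of $S$ is connected, since otherwise $M_S$ would fix arbitrarily small nonconstant states.

Consider a period starting with $V>\varepsilon$. At its start, some edge $\{i,j\}$ of some graph $\mathcal X$ of $S$ satisfies $|x_i-x_j|>\varepsilon/n$. Either $\int\|\dot x\|_1\,dt\ge\varepsilon/(2n)$ over this period, or $|x_i-x_j|\ge\varepsilon/(2n)$ throughout it. In the second case, $E$ is bounded away from zero while $\mathcal X$ is active, and so are $\|e\|_2$ and $\|\dot x\|_1$. This activation lasts at least $\tau_0$.

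In both cases the period contributes at least a fixed positive amount to $\int\|\dot x\|_1\,dt$. By Lemma 4, the number of such periods is at most a constant times $V(x(0))$. The settling time is therefore at most $C(1+V(x(0)))$, with $C$ independent of $x(0)$.

Under the additional assumptions, items 2 and 4 of Lemma 3 place the state after one period within a bounded distance of $M_S(x(0))$. Its spread $V$ is then bounded independently of $x(0)$, and the preceding estimate applies from that time on. ∎

The first item below is the row and column construction of Liu et al. (2019), which does not require linearity.

**Lemma 10.** *Let $f$ be as in Lemma 3.*

1. *On $m$ agents there is an exact unit-weight schedule $H_m$ of width $P(m)$ and length at most $\log_2m$. If $m$ is a power of two, $H_m$ computes the average.*
2. *Let $n/2\le m<n$. Running $H_m$ on the first $m$ agents, and then on the last $m$, makes the state constant on each of two fixed classes of sizes $n-m$ and $m$.*

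*Proof.* For prime $m$, use the complete graph. For $m=m_1m_2$, arrange the agents in rows of size $m_1$ and run $H_{m_1}$ on every row. All columns now hold the same vector, so running $H_{m_2}$ on every column gives consensus. Matchings conserve the sum, which proves the statement about averages.

For item 2, the first $n-m\le m$ agents agree after the first run and are not involved in the second. ∎

After item 2, the state has the form $\mu\mathbf 1+d\xi$ with a fixed $\xi\in\{0,1\}^n$. If $d=0$, consensus has been reached. Otherwise we say that an agent with state $\mu+dv$ has *value* $v$. Pairs average these values, whatever $\mu$ and $d$ are.

It remains to change the sum by a controlled amount.

**Definition 11.** Let $\gamma$ be a positive integer. A *shifter of bias $\gamma$* is a schedule $G$ on $\nu$ agents, together with $z\in\mathbb Z^\nu$, such that
$$
\mathbf 1^TM_G(dz)=\mathbf 1^T(dz)+\gamma d\qquad\text{for all }d\in\mathbb R .
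$$

Only the sum is prescribed. The individual outputs may depend nonlinearly on $d$.

**Lemma 12.** *Let $f$ be as in Lemma 3, and suppose that it has a shifter $G$ of bias $\gamma$. For all sufficiently large $n$, there is an exact schedule of length $O(\log n)$ that runs $G$ once. All its other graphs have unit weights and width at most $\max\{2,P(\gcd(n,\gamma))\}$.*

*Proof.* Let $g=\gcd(n,\gamma)$, and assume $n>\gamma$ and $n\ge32$.

*Step 1: two balanced classes.* Apply item 2 of Lemma 10 with a block size of the form $g2^j$ in $[n/2,n)$. Both class sizes are multiples of $g$. While the smaller class has $r<n/3$ agents, match them with $r$ agents of the other class. This produces classes of sizes $2r$ and $n-2r$. After $O(\log n)$ matchings, we may normalize so that $m$ agents have value $1$ and the others have value $0$, where
$$
g\mid m,\qquad n/3\le m\le2n/3 .
$$

*Step 2: the target value.* Let $L$ be the least integer with $2^L\ge n(\gamma+2\|z\|_\infty)$. Since $g\mid m$, there is an integer $0\le u<n$ such that $n$ divides $2^Lm+\gamma u$. Put
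$$
\lambda=u/2^L,\qquad c=(m+\gamma\lambda)/n .
$$
Then $m\le nc\le m+1<n$. The numbers $c$ and $\frac12+\lambda z_i$ lie in $[0,1]\cap2^{-L}\mathbb Z$.

*Step 3: preparing single agents.* Any value in $[0,1]\cap2^{-L}\mathbb Z$ can be given to one agent by at most $L$ pairings among $L+1$ unused agents. The value $1$ is already available. For a binary fraction $0.b_1\cdots b_L$, pair an agent of value $0$ successively with unused agents of values $b_L,\dots,b_1$. This is the dilution procedure of Thies et al. (2008).

Let $N$ be the largest power of two not exceeding $n$. Put $B=N/16$ and $J=\lceil(n-N)/B\rceil$, so that
$$
J\le16,\qquad n-N\le JB\le9n/16 .
$$
Prepare $\nu$ agents with the values $\frac12+\lambda z_i$, and $J$ agents with the value $Bc-\lfloor Bc\rfloor$. This involves $O(\log n)$ agents and graphs.

*Step 4: preparing blocks.* Extend each of the latter $J$ agents to a block of size $B$, using $\lfloor Bc\rfloor$ unused ones and $B-1-\lfloor Bc\rfloor$ unused zeros. In total this takes at most $JBc\le\frac9{16}(m+1)$ ones and at most $JB(1-c)\le\frac9{16}(n-m)$ zeros. Since both classes have at least $n/3$ agents, there are enough for Steps 3 and 4 when $n$ is large.

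Each block has average $c$. Running $H_B$ on the blocks gives at least $n-N$ agents the value $c$.

*Step 5: changing the sum.* Since Step 1, only pairs have been used, so the values still sum to $m$. The $\nu$ prepared agents have states $(\mu+d/2)\mathbf 1+d\lambda z$. Running $G$ on them changes the sum of all values to $m+\gamma\lambda=nc$.

Set aside $n-N$ agents of value $c$. The other $N$ agents have average $c$, and running $H_N$ on them completes the consensus. Each step uses $O(\log n)$ graphs, none of which depends on the initial state. ∎

### 3.4. Consensus over dynamic networks of width three

Let $T_w$ be the triangle with $a_{23}=1$ and $a_{12}=a_{13}=w$. Let $\theta(w)$ be its consensus value from the state $(0,0,1)$.

**Lemma 13.** *For $f=\lfloor\cdot\rceil^\alpha$ with $\alpha>0$ and $\alpha\ne1$, the set $\{\theta(w):0<w\le1\}$ contains a nonempty open interval.*

*Proof.* By forward uniqueness, the state at a fixed time depends continuously on $w\in[0,1]$. For $w>0$, the number $\theta(w)$ lies between the extremes of that state. Given $w_0>0$, choose a time at which the spread for $w_0$ is as small as desired. This shows that $\theta$ is continuous at $w_0$. By (6), $\theta(1)=\vartheta$.

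For $w=0$ the solution tends to $(0,\frac12,\frac12)$. Hence, for every $\varepsilon>0$ and all small enough $w>0$, the solution passes within $\varepsilon$ of this state. By Lemma 5 and (4), the consensus value of $T_w$ from $(0,\frac12,\frac12)$ is $(1-\vartheta)/2$ for every $w>0$. Nonexpansiveness gives $\theta(w)\to(1-\vartheta)/2$ as $w\to0$.

Since $\alpha\ne1$, we have $\vartheta\ne1/3$, so $(1-\vartheta)/2\ne\vartheta$. The intermediate value theorem finishes the proof. ∎

**Theorem 14.** *Let $0<p<1<q$ and $n\ge4$.*

1. *There is a schedule of length $O(\log n)$ such that every network executing it achieves finite-time consensus under (2) with $f_1$. All its graphs are unit-weight matchings, except for at most one, which consists of a weighted triangle and isolated vertices.*
2. *With at most two such triangle graphs, the same holds for fixed-time consensus under (2) with $f_2$.*

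*The schedules depend only on $n$ and the exponents.*

*Proof.* For $\alpha\in\{p,q\}$, we first construct a schedule $S_\alpha$ that is exact for $\lfloor\cdot\rceil^\alpha$ and has the form described in item 1.

The numbers $2^j/h$, with integers $j\ge0$ and $h\ne0$, are dense in $\mathbb R$. By Lemma 13 we can choose $w$ with $3\theta(w)-1=2^j/h$. By (4), the triangle $T_w$ with $z=(0,0,h)$ is a shifter of bias $2^j$. Lemma 12 gives $S_\alpha$ for all sufficiently large $n$.

Finitely many $n$ remain, and they do not affect the bound $O(\log n)$. For $n=4$, use $H_4$. For $n\ge5$, apply item 2 of Lemma 10 with a power of two. If one class is a single agent, pair it with another agent. We may now normalize so that $m\ge2$ agents have value $1$ and the others, at least three, have value $0$.

Apply $T_w$ to two zeros and a one. By Lemma 13, choose $w$ so that the new average
$$
c=(m-1+3\theta(w))/n
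$$
lies in $2^{-L}\mathbb Z$ for some $L\ge0$. The values $0$ and $1$ are still present. After multiplication by $3\cdot2^L$, all values are integers and their average is a multiple of $3$. If these integers are all congruent modulo an odd $b$, then $b\mid3$ and they are all congruent to $0$, as is their average. Theorem 2 supplies pairings that complete $S_\alpha$.

Item 1 follows by applying Lemma 9 to $S_p$.

For item 2, let $S$ be $S_q$ followed by $S_p$, and use $f_2$. If $V(x)$ is small, all errors stay in the range where $f_2=f_1$, so $V(M_S(x))=0$.

For arbitrary $x$, observe that $f_2-k_2\lfloor\cdot\rceil^q$ is bounded. Apply items 1 and 4 of Lemma 3 at time $t=1$. They show that, on each graph, the limit maps of these two functions differ by a bounded amount. By nonexpansiveness, so do their compositions along $S_q$. Since $S_q$ is exact for the pure power, $V(M_{S_q}(x))$ is bounded for $f_2$, and hence so is $V(M_S(x))$. Lemma 9 gives fixed-time consensus. ∎

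**Corollary 15.** *Let $n\ge4$. The least width of a dynamic network on which (2) achieves finite-time consensus with $f_1$ is two if $n$ is a power of two, and three otherwise. The same holds for fixed-time consensus with $f_2$. For prime $n$, protocol (1) requires width $n$.*

*Proof.* For powers of two, apply Lemma 9 to $H_n$. The remaining statements follow from Theorem 14 and Proposition 6. ∎

**Remark 16.** Logarithmic length is optimal for exact schedules of bounded width. Starting from $(1,0,\dots,0)$, at most $K^j$ agents are nonzero after $j$ graphs of width at most $K$. The final value is positive by Lemma 4, so at least $\log_Kn$ graphs are needed.

An error in the tuned weight may destroy exactness, but its effect is small. If $w$ is replaced by $w'$ in $S_p$, then (4) and nonexpansiveness show that the new schedule $S'$ satisfies $V(M_{S'}(x))\le2|\theta(w')-\theta(w)|\,V(x)$ for $f_1$.

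### 3.5. Consensus with rational exponents

For rational $p$, an algebraic identity replaces the tuned weight.

**Theorem 17.** *Let $p=a/b$ with integers $0<a<b$, and let $f=f_1$. For all sufficiently large $n$, there is an exact unit-weight schedule of length $O(\log n)$ and width at most*
$$
\max\bigl\{3,\;P(\gcd(n,2^{b-a}-1))\bigr\}.
$$
*Every network executing it achieves finite-time consensus. In particular, width three suffices for all large primes $n$, and for all large $n$ if $b-a\le2$.*

*Proof.* The number $\vartheta=1/(1+2^p)$ satisfies $(1-\vartheta)^b=2^a\vartheta^b$. Thus the integer polynomial $(3-Y)^b-2^aY^b$ vanishes at $Y=3\vartheta$, and it equals $2^b-2^a$ at $Y=1$. Division by $Y-1$ gives
$$
2^b-2^a=(3\vartheta-1)A(\vartheta)
$$
for some $A\in\mathbb Z[X]$ of degree less than $b$. Write $A(X)=\sum_{j=1}^bh_j(1+X+\dots+X^{j-1})$ with integers $h_j$.

For each $j$, take an agent with state $h_jd$. Let it meet $j$ successive pairs of unused agents with state $0$, in unit-weight triangles. By (6), its state is multiplied by $\vartheta$ at each meeting. The total change of the sum is
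$$
(3\vartheta-1)\,h_jd\,(1+\vartheta+\dots+\vartheta^{j-1}).
$$
Running these $b$ chains on disjoint sets of agents gives a shifter of width three and bias $2^a(2^{b-a}-1)$. Now apply Lemmas 12 and 9. ∎

The function $f_3$ is not homogeneous, so the change of the sum on a star is not linear in the input. The nonlinear terms of two different stars can, however, cancel.

**Theorem 18.** *Let $p$ and $q$ be rational, and let $f=f_3$. There is $K=K(p,q)$ such that, for every $n\ge2$, some exact schedule has width at most $K$ and length $O(\log n)$. It does not depend on $k_1$ or $k_2$, and every network executing it achieves fixed-time consensus.*

*Proof.* Put
$$
D_\alpha(r)=\frac{r-r^\alpha}{1+r^\alpha},\qquad \kappa(r)=\frac{1+r^q}{1+r^p}.
$$
With $y=(k_2/k_1)|wu|^{q-p}$, the integrand of (5) equals $D_q(r)+(D_p(r)-D_q(r))/(1+\kappa(r)y)$. If the center starts at $hd$, the sum therefore changes by
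$$
hD_q(r)\,d+h\bigl(D_p(r)-D_q(r)\bigr)\int_0^d\frac{ds}{1+(k_2/k_1)\,\omega|s|^{q-p}},
\qquad \omega=\kappa(r)|wh|^{q-p}. \tag{7}
$$

Let $b$ be a common denominator of $p$ and $q$. For each integer $t\ge2$, the vector $(D_p(t^b),D_q(t^b))$ is rational, with a positive first entry and a negative second entry. As $t\to\infty$, these entries tend to $+\infty$ and $-1$. Two such vectors, belonging to some $r_1$ and $r_2$, are thus linearly independent. Clearing denominators gives integers $h_1,h_2$ and $\gamma>0$ with
$$
h_1D_p(r_1)+h_2D_p(r_2)=h_1D_q(r_1)+h_2D_q(r_2)=\gamma .
$$
Both $h_i$ are nonzero, because the entries of each vector have opposite signs.

Take two disjoint stars with $r_1$ and $r_2$ leaves, whose centers start at $h_1d$ and $h_2d$. Choose their weights so that $\omega=1$ for both. The integral terms in (7) cancel, and the sum changes by $\gamma d$. The two stars therefore form a shifter.

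Lemma 12 gives the schedule for large $n$. For the remaining $n$, use a complete graph and enlarge $K$. Lemma 9 gives fixed-time consensus. ∎

**Remark 19.** The components used in Theorem 18 come from a finite list that does not depend on $n$. By item 4 of Lemma 3, there is an activation time, also independent of $n$, within which all of them settle from any state. With this activation time, consensus takes one period, and the settling time is $O(\log n)$ for all initial states.

## 4. Benchmark: the exponents 1/2 and 3/2

The experiments of Gómez-Gutiérrez et al. (2020) use $p=1/2$ and $q=3/2$. For these exponents the constructions are explicit and need no tuned weights.

**Theorem 20.** *Let $p=1/2$ and $q=3/2$. There are exact unit-weight schedules of length $O(\log n)$*

1. *of width at most three for $f_1$ and every $n\ge4$;*
2. *of width at most ten for $f_3$ and all sufficiently large $n$.*

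*Networks executing them achieve finite-time and fixed-time consensus, respectively.*

*Proof.* For item 1, $\vartheta=\sqrt2-1$ satisfies
$$
(1-\vartheta)(1+\vartheta)/2=\vartheta. \tag{8}
$$
Choose $m=2^i3^j$ with $n/2\le m\le2n/3$. One of $2,3,4,6$ works for $4\le n\le12$. For larger $n$, use the sequence $6,8,9,12,16,18,24,\dots$, whose consecutive ratios are at most $4/3$.

Lemma 10 gives $m$ zeros and $r=n-m$ ones, with $r\le m\le2r$. If $m=r$, one matching finishes. Otherwise, form $m-r$ triangles with values $(0,0,1)$. Their agents reach $\vartheta$, leaving $2r-m$ zeros and equally many ones.

An agent of value $\vartheta$ can now convert a remaining one and a remaining zero. Pair it with the one, so that both reach $(1+\vartheta)/2$. Then join these two agents and the zero in a triangle. By (4), (6) and (8), all three reach $\vartheta$. Done in parallel, this triples the number of agents of value $\vartheta$ every two graphs, until no other value is left.

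For item 2, the quantities in (7) are
$$
(D_p,D_q,\kappa)=\bigl(\tfrac23,-\tfrac49,3\bigr)\ \text{ for }r=4,\qquad
(D_p,D_q,\kappa)=\bigl(\tfrac32,-\tfrac9{14},7\bigr)\ \text{ for }r=9 .
$$
Take 81 unit-weight stars with $r=4$ and $h=-7$, and 98 with $r=9$ and $h=3$. All have $\omega=21$. The coefficients of the integral add up to $-630+630=0$, and those of $d$ add up to $252-189=63$. This is a shifter of width ten and bias $63$. Since $P(63)=7$, Lemma 12 gives the schedule.

The convergence statements follow from Lemma 9. ∎

**Example 21.** Let $n=5$ and $f=\lfloor\cdot\rceil^{1/2}$. Table 2 gives an exact schedule of four graphs, in which each listed set is a unit-weight clique. The node-based protocol achieves finite-time consensus on every network executing it. By Proposition 6, the edge-based protocol with the same function fails to do so on every five-agent dynamic network whose graphs are all disconnected.

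| Nontrivial components | Limit values under (2) | Limit values under (1) |
|---|---|---|
| $\{1,2,3\},\{4,5\}$ | $(0,0,0,1,1)$ | $(0,0,0,1,1)$ |
| $\{1,2,4\}$ | $(\vartheta,\vartheta,0,\vartheta,1)$ | $(\frac13,\frac13,0,\frac13,1)$ |
| $\{1,5\}$ | $(\frac{\sqrt2}2,\vartheta,0,\vartheta,\frac{\sqrt2}2)$ | $(\frac23,\frac13,0,\frac13,\frac23)$ |
| $\{1,3,5\}$ | $(\vartheta,\vartheta,\vartheta,\vartheta,\vartheta)$ | $(\frac49,\frac13,\frac49,\frac13,\frac49)$ |

*Table 2. The schedule of Example 21, with $\vartheta=\sqrt2-1$. The two states left by the first graph are normalized to $0$ and $1$.*

## 5. Conclusions and future work

Node-based protocols can reach exact consensus on undirected networks whose components are too small for any of the corresponding edge-based protocols. For the power law and the piecewise power law, the least possible component size on $n\ge4$ agents is three, or two when $n$ is a power of two. Edge-based protocols need components of size at least $P(n)$. This advantage requires a suitable sequence of graphs. Joint connectivity alone does not provide it, and on a ring at least half of the agents must be connected at some time.

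Three questions remain open:

1. Do unit weights and bounded width suffice for every irrational $p$?
2. Does Theorem 18 extend to irrational exponents?
3. Does width three suffice for the sum of two powers?
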